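# Convergence Rates for Greedy Reduced Bases by Computing a Volume Twice

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\mathcal F$ be a compact subset of a Hilbert space, with Kolmogorov widths $d_n$, and let $\sigma_n$ be the error after $n$ steps of the weak greedy algorithm with constant $0<\gamma\le1$. Binev, Cohen, Dahmen, DeVore, Petrova and Wojtaszczyk proved that if $M,\alpha>0$, $d_0\le M$ and $d_n\le Mn^{-\alpha}$ for all $n>0$, then $\sigma_n\le CMn^{-\alpha}$ for all $n>0$, where $C$ depends only on $\alpha$ and $\gamma$. We give a short proof of this theorem, with the smaller constant $C=2(3e)^\alpha\gamma^{-1}$. The trace of one projector shows that, among any $k$ elements of $\mathcal F$, one lies within $2d_{\lfloor k/2\rfloor}$ of the span of the others. The theorem follows because the volume of a parallelepiped does not depend on the order of its edges. No singular values or matrix inequalities are needed. The argument also applies to exponentially decaying widths and to basis functions computed with a bounded error.

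**Key Words:** reduced basis, weak greedy algorithm, Kolmogorov widths, convergence rates, volume.

**Mathematical Subject Classification:** 41A25, 41A46, 41A65, 65N15.

# 1 Introduction

## 1.1 The reduced basis method

When a partial differential equation has to be solved for many values of a parameter, it pays to compute a few solutions accurately in advance and to look for all the others in their span. This is the reduced basis method. Its accuracy is governed by how well that span approximates the set of all solutions.

In what follows, this set is an arbitrary nonempty compact subset $\mathcal F$ of a Hilbert space $\mathcal H$. No space of dimension $n$ can approximate it better than the *Kolmogorov width*
$$
d_n:=d_n(\mathcal F):=\inf_{\dim Y\le n}\ \sup_{f\in\mathcal F}\operatorname{dist}(f,Y),\qquad n\ge0 .
$$
In particular, $d_0=\max_{f\in\mathcal F}\|f\|$.

## 1.2 The Weak Greedy Algorithm

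Given $f_0,f_1,\dots\in\mathcal F$, we write $F_0:=\{0\}$, $F_n:=\operatorname{span}\{f_0,\dots,f_{n-1}\}$ and
$$
\sigma_n:=\sigma_n(\mathcal F):=\max_{f\in\mathcal F}\operatorname{dist}(f,F_n).
$$
The sequence $(\sigma_n)$ is nonincreasing. The *weak greedy algorithm* with constant $0<\gamma\le1$ selects the elements one after another, subject to
$$
\operatorname{dist}(f_n,F_n)\ge\gamma\sigma_n,\qquad n\ge0. \tag{1.1}
$$
The exact greedy algorithm is the case $\gamma=1$. If $\sigma_n=0$, every element of $\mathcal F$ satisfies (1.1), so we may regard the sequence as infinite. Our results hold for every admissible selection.

## 1.3 Earlier proofs

Buffa et al. [2] showed that $\sigma_n\le Cn2^nd_n$ for the exact algorithm, which is informative only for very rapidly decaying widths. The main result of Binev et al. [1, Theorem 3.1] covers all polynomial rates: if $d_0\le M$ and $d_n\le Mn^{-\alpha}$ for $n>0$, then
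$$
\sigma_n\le CMn^{-\alpha},\quad n>0,\qquad C=q^{1/2}(4q)^\alpha,\quad q=\lceil2^{\alpha+1}\gamma^{-1}\rceil^2. \tag{1.2}
$$
We know of three proofs.

The original one controls $\sigma_n$ by a width whenever the errors stagnate over a long range of indices. It then tunes several parameters to rule out a first index at which (1.2) fails.

DeVore, Petrova and Wojtaszczyk [3] introduced determinants. They apply Hadamard's inequality and the arithmetic-geometric mean inequality to blocks of the Gram–Schmidt matrix, and obtain $\sigma_{4s}\le\sqrt2\gamma^{-1}\sqrt{\sigma_{2s}d_s}$. Another argument by first failure gives $C=2^{5\alpha+1}\gamma^{-2}$.

The simplest proof known to us, and the closest to ours, is due to Dusson, Marcati and Penka [4, §4.1.1]. It is written for Wasserstein barycenters, and their Remark 4.4 points out that it adapts to the present setting. They identify the product of the distances in (1.1) with the product of the singular values of the operator whose columns are the selected elements. Each singular value is then bounded by a width, using the theorem on best low-rank approximation in the Hilbert–Schmidt norm. This gives a geometric mean of widths, and a constant proportional to $\gamma^{-1}$.

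Two related works start from the same product. Li and Siegel [7] read it as a volume and compare it with entropy numbers. Gilles [5] derives rates for pivoted QR from the decay of singular values.

## 1.4 Objective, results and layout of the paper

Our objective is to prove (1.2) from two elementary facts: the trace of a projector is its rank, and the volume of a parallelepiped does not depend on the order of its edges.

In the greedy order, each of $f_0,\dots,f_{n-1}$ is *far* from the span of its predecessors. We show that the same vectors can be reordered so that each is *close* to the span of its predecessors. In both orders the product of these distances is the volume, and the comparison proves the theorem.

Bounding the volume from below is the idea of [3, 7], and the final estimate of a geometric mean through $n!\ge(n/e)^n$ is as in [4, 5]. Our contribution is the reordering. It replaces the singular value decomposition and the low-rank approximation theorem of [4] by a single trace computation. Unlike in [1, 3], there is no recursive inequality for $\sigma_n$ to be solved.

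The proof of (1.2) consists of Lemmas 2.1 and 2.2 in §2 and the short computation in §3.1. The remainder of §3 treats exponential rates and inexact basis functions, and §4 records some direct comparisons. No result from the literature is used in any proof.

# 2 A volume formulation of the weak greedy algorithm

The two lemmas of this section concern arbitrary elements of $\mathcal F$.

**Lemma 2.1** *Let $0\le m<k$. Among any $g_1,\dots,g_k\in\mathcal F$, there is one whose distance from the span of the others is at most $\frac{k}{k-m}\,d_m$.*

**Proof:** Let $h_i$ be the distance from $g_i$ to the span of the other vectors. We may assume that every $h_i$ is positive, so that the $g_i$ form a basis of their span $E$.

Take any subspace $Y$ with $\dim Y\le m$, and put $\delta:=\sup_{f\in\mathcal F}\operatorname{dist}(f,Y)$. Let $Q$ be the orthogonal projector onto $E\cap Y^\perp$. Its rank is at least $k-m$, and $\|Qg_i\|\le\delta$ because $Q$ vanishes on $Y$.

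Write $Qg_i=\sum_jq_{ij}g_j$. The distance from $Qg_i$ to $\operatorname{span}\{g_j:j\ne i\}$ is $|q_{ii}|h_i$, so $|q_{ii}|h_i\le\|Qg_i\|\le\delta$. Therefore
$$
k-m\le\operatorname{tr}(Q|_E)=\sum_{i=1}^kq_{ii}\le\frac{k\delta}{\min_ih_i}.
$$
Taking the infimum over $Y$ finishes the proof. $\square$

**Lemma 2.2** *For any $n\ge1$ and any $f_0,\dots,f_{n-1}\in\mathcal F$,*
$$
\prod_{j=0}^{n-1}\operatorname{dist}(f_j,F_j)\le\prod_{k=1}^n2d_{\lfloor k/2\rfloor}. \tag{2.1}
$$

**Proof:** By Gram–Schmidt orthogonalization, the left side is the volume $\det(\langle f_i,f_j\rangle)^{1/2}$, so it does not depend on the order of the vectors. By Lemma 2.1 with $k=n$ and $m=\lfloor n/2\rfloor$, one of them lies within $2d_{\lfloor n/2\rfloor}$ of the span of the others. Put it last, and repeat with the remaining $n-1$ vectors. $\square$

For a weak greedy sequence, each factor on the left of (2.1) is at least $\gamma\sigma_{n-1}$, by (1.1) and monotonicity. Hence
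$$
\sigma_n\le\sigma_{n-1}\le2\gamma^{-1}\Big(\prod_{k=1}^nd_{\lfloor k/2\rfloor}\Big)^{1/n},\qquad n\ge1. \tag{2.2}
$$

**Remark 2.3** Lemma 2.1 has relatives in other subjects, and we claim no priority for the inequality itself. The distances $h_i$ are tied to singular values by the negative second moment identity of Tao and Vu [10]. A factor of the form $k/(k-m)$ occurs in the column selection theorem of Guruswami and Sinop [6]. Neumayer and T. Ullrich [8] bound sampling widths in kernel spaces by means of designs of nearly maximal determinant, which is a result of the same kind as Theorem 4.1(ii) below. M. Ullrich [11] compares $s$-numbers by estimating a maximal determinant one dimension at a time.

# 3 Convergence estimates

## 3.1 Polynomial Decay

**Theorem 3.1** *Let $M,\alpha>0$, and suppose that $d_0\le M$ and $d_n\le Mn^{-\alpha}$ for all $n>0$. Then the weak greedy algorithm with constant $0<\gamma\le1$ satisfies*
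$$
\sigma_n\le2(3e)^\alpha\gamma^{-1}Mn^{-\alpha},\qquad n>0 .
$$

**Proof:** We have $d_{\lfloor k/2\rfloor}\le M(3/k)^\alpha$ for every $k\ge1$, since $d_0\le M$ and $\lfloor k/2\rfloor\ge k/3$ for $k\ge2$. Thus (2.2) and $n!\ge(n/e)^n$ give
$$
\sigma_n\le2\gamma^{-1}3^\alpha M\,(n!)^{-\alpha/n}\le2(3e)^\alpha\gamma^{-1}Mn^{-\alpha}.\qquad\square
$$

This contains (1.2) together with its constant. Indeed, $q^{1/2}\ge2\gamma^{-1}$ and $q\ge9$, so that constant is at least $2\cdot36^\alpha\gamma^{-1}$, whereas $3e<9$.

**Remark 3.2** The factor $\gamma^{-1}$ is necessary. Take $n\geq1$ with $M:=\gamma n^\alpha\ge1$, and let $\mathcal F=\{e_0,\gamma e_1,\dots,\gamma e_n\}$ with orthonormal $e_j$. Then $d_0=1$, $d_m\le\gamma$ for $1\le m\le n$, and $d_m=0$ for $m>n$, so the hypotheses hold. The algorithm may begin with $\gamma e_1,\dots,\gamma e_n$, in which case $\sigma_n=1=\gamma^{-1}Mn^{-\alpha}$.

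## 3.2 Exponential Rates

Under the next hypothesis, [1, Theorem 3.2] gives a bound with $n^{\alpha/(\alpha+1)}$ in the exponent. This was raised to $n^\alpha$ in [3, Corollary 3.3], and (2.2) recovers the improved rate.

**Theorem 3.3** *Let $M,a,\alpha>0$, and suppose that $d_n\le Me^{-an^\alpha}$ for all $n\ge0$. Then the weak greedy algorithm with constant $0<\gamma\le1$ satisfies*
$$
\sigma_n\le2\gamma^{-1}Me^{-cn^\alpha},\qquad n\ge0,\qquad c:=2^{-1-2\alpha}a .
$$

**Proof:** Use (2.2) with $n+1$ in place of $n$. All $n+1$ widths in the product are at most $M$. At least half of the indices satisfy $k-1\ge n/2$, and hence $\lfloor k/2\rfloor\ge n/4$. The geometric mean is therefore at most $M\exp(-\frac a2(n/4)^\alpha)$. $\square$

## 3.3 Robustness

Following [1, §3.3], suppose that each selected $f_j\in\mathcal F$ is available only through some $\hat f_j\in\mathcal H$ with $\|f_j-\hat f_j\|\le\varepsilon$. Put
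$$
\hat F_n:=\operatorname{span}\{\hat f_0,\dots,\hat f_{n-1}\},\qquad\hat\sigma_n:=\max_{f\in\mathcal F}\operatorname{dist}(f,\hat F_n).
$$
The selection rule becomes $\operatorname{dist}(f_n,\hat F_n)\ge\gamma\hat\sigma_n$. The following is a version of [1, Theorems 3.4 and 3.5].

**Theorem 3.4** *For this perturbed algorithm and every $n>0$, the following hold.*

*(i) Under the hypotheses of Theorem 3.1,*
$$
\hat\sigma_n\le\gamma^{-1}\big(2(3e)^\alpha Mn^{-\alpha}+(1+2e^\alpha)\varepsilon\big).
$$

*(ii) Under the hypotheses of Theorem 3.3, with $\beta:=\alpha/(\alpha+1)$,*
$$
\hat\sigma_n\le5\gamma^{-1}e^{2+2a^{-1/\alpha}}\max\{Me^{-n^\beta},\varepsilon\}.
$$

**Proof:** The $m$-th width of the set $\{\hat f_0,\dots,\hat f_{n-1}\}$ is at most $d_m+\varepsilon$. Also, $\operatorname{dist}(\hat f_j,\hat F_j)\ge\gamma\hat\sigma_n-\varepsilon$ for $j<n$. Applying Lemma 2.2 to this set gives
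$$
\gamma\hat\sigma_n\le\varepsilon+2\Big(\prod_{k=1}^n\big(d_{\lfloor k/2\rfloor}+\varepsilon\big)\Big)^{1/n}, \tag{3.1}
$$
the case $\gamma\hat\sigma_n\le\varepsilon$ being trivial.

For (i), the $k$-th factor is at most $(n/k)^\alpha(3^\alpha Mn^{-\alpha}+\varepsilon)$, and the geometric mean of the numbers $(n/k)^\alpha$ is at most $e^\alpha$.

For (ii), let $\eta:=\max\{Me^{-n^\beta},\varepsilon\}$. Every factor is at most $2\eta e^{n^\beta}$, and it is at most $2\eta$ unless $a\lfloor k/2\rfloor^\alpha<n^\beta$. Since $\beta/\alpha=1-\beta$, this exception occurs for at most $2(1+a^{-1/\alpha}n^{1-\beta})$ indices $k$. The geometric mean in (3.1) is thus at most $2\eta e^{2+2a^{-1/\alpha}}$, which proves (ii). $\square$

# 4 Direct comparisons with the widths

As in [1, §4.1], let $\bar d_n$ be defined like $d_n$, but with $Y$ required to be spanned by $n$ elements of $\mathcal F$. The case $m=n$ of part (ii) below is [1, Theorem 4.1(i)]; see also Remark 2.3.

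**Theorem 4.1** *Let $\mathcal F$ be a nonempty compact subset of a Hilbert space, and let $n\ge1$.*

*(i) The weak greedy algorithm with constant $0<\gamma\le1$ satisfies $\sigma_{2n-1}\le2\gamma^{-1}(d_0d_1\cdots d_{n-1})^{1/n}$.*

*(ii) For $0\le m\le n$, we have $\bar d_n\le\frac{n+1}{n+1-m}\,d_m$.*

**Proof:** For (i), apply (2.2) with $2n$ in place of $n$. The product there equals $d_0d_1^2\cdots d_{n-1}^2d_n$, which is at most $(d_0\cdots d_{n-1})^2$.

For (ii), choose $g_1,\dots,g_n\in\mathcal F$ of maximal volume $V$, and let $G$ be their span. If $V=0$, then $\mathcal F$ spans a space of dimension less than $n$, and $\bar d_n=0$. Otherwise, take any $f\in\mathcal F$. The volume of $g_1,\dots,g_n,f$ equals $V\operatorname{dist}(f,G)$. Putting last the vector supplied by Lemma 2.1 shows that this volume is at most $V\frac{n+1}{n+1-m}d_m$. Now divide by $V$. $\square$

**Remark 4.2** The factor $2$ in Lemma 2.1 for $k=2m$ cannot be reduced. Let $\mathcal F$ consist of the vectors $te_j\pm e_{m+j}$, $1\le j\le m$, with orthonormal $e_j$ and $t>0$. Then $d_m\le1$, while each vector is at distance $2t/\sqrt{1+t^2}$ from the span of the others. This tends to $2$ as $t\to\infty$.

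# References

[1] P. Binev, A. Cohen, W. Dahmen, R. DeVore, G. Petrova, and P. Wojtaszczyk, *Convergence rates for greedy algorithms in reduced basis methods*, SIAM J. Math. Anal., **43** (2011), 1457–1472. Statements are numbered here as in Preprint 47, DFG-SPP 1324, May 2010.

[2] A. Buffa, Y. Maday, A.T. Patera, C. Prud'homme, and G. Turinici, *A priori convergence of the greedy algorithm for the parametrized reduced basis method*, ESAIM: M2AN, **46** (2012), 595–603.

[3] R. DeVore, G. Petrova, and P. Wojtaszczyk, *Greedy algorithms for reduced bases in Banach spaces*, Constr. Approx., **37** (2013), 455–466.

[4] G. Dusson, C. Marcati, and M. Penka, *On the convergence of greedy algorithms in one-dimensional Wasserstein space*, arXiv:2611.27086, 2026.

[5] M.A. Gilles, *Convergence rates for pivoted QR and LU*, arXiv:2607.26863, 2026.

[6] V. Guruswami and A.K. Sinop, *Optimal column-based low-rank matrix reconstruction*, in: Proceedings of the 23rd ACM-SIAM Symposium on Discrete Algorithms, 2012, 1207–1214.

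[7] Y. Li and J.W. Siegel, *Entropy-based convergence rates of greedy algorithms*, Math. Models Methods Appl. Sci., **34** (2024); arXiv:2304.13332.

[8] S. Neumayer and T. Ullrich, *A sharp bound for sampling widths in the uniform norm: kernel D-optimal designs and oversampling*, arXiv:2609.15556, 2026.

[10] T. Tao and V. Vu, with an appendix by M. Krishnapur, *Random matrices: universality of ESDs and the circular law*, Ann. Probab., **38** (2010), 2023–2065.

[11] M. Ullrich, *On bounds between all s-numbers and widths of convex sets*, arXiv:2608.05024, 2026.
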